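# Choosing between Benson's Algorithm and Its Dual Variant Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

If redundant cuts are avoided, the numbers of cuts made by Benson's algorithm and by its dual variant equal, up to additive constants, the numbers $F$ of facets and $V$ of vertices of the extended outcome set. We prove that for every fixed number $p\ge 3$ of objectives it is PP-complete to decide whether $V<F$, even for network flow problems. For general multiple objective linear programmes the decision remains NP-hard if one of the two numbers is promised to be at least $2-\varepsilon$ times the other ($p=3$), or at least the other to the power $\lfloor p/2\rfloor-\varepsilon$ ($p\ge4$). The constants $2$ and $\lfloor p/2\rfloor$ are best possible.

Under the strong exponential time hypothesis, the promise version cannot be decided in time $(V+F)^{1-\delta}L^{O(1)}$ for any $\delta>0$, where $L$ is the input length. Under the same hypothesis and for $p\ge4$, the nondominated extreme points cannot be listed in time $V^{\lfloor p/2\rfloor-\delta}L^{O(1)}$, and hence not with polynomial delay.

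**Keywords:** Multiobjective optimization, linear programming, geometric duality, outer approximation, network flows, computational complexity.

**MSC Classification:** 90C29, 90C05, 68Q17.

## 1 Introduction

The algorithm of Benson (1998) solves a multiple objective linear programme by cutting down a polyhedron in objective space. Ehrgott et al. (2007) formulated it for the extended outcome set $\mathcal P$. They then used geometric duality (Heyde and Löhne, 2008) to run the same scheme on the outcome set $\mathcal D$ of a dual problem. Either run yields both sets, so the user has a choice.

Let $V$ and $F$ be the numbers of vertices and facets of $\mathcal P$. Without redundant cuts, the primal algorithm makes about $F$ cuts and the dual variant about $V$. In the three-objective experiments of Ehrgott et al. (2007, Section 7), the dual variant was faster exactly when $V<F$, and the authors attribute the better choice to the structure of the problem. A natural improvement would be a test that reads the data and names the algorithm with fewer cuts. For two objectives there is nothing to test, because $F=V+1$. We show that, under standard complexity assumptions, no efficient test exists for any fixed number $p\ge3$ of objectives.

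First, deciding whether $V<F$ is PP-complete. This holds even for network flow problems, the application proposed in Section 6 of Ehrgott et al. (2007).

Second, for general problems the difficulty is not confined to close cases. The decision remains NP-hard when $V$ and $F$ are promised to be almost as far apart as the upper bound theorem allows. Under the strong exponential time hypothesis (SETH) it cannot be made, even then, in time $(V+F)^{1-\delta}$ times a polynomial in the input length. For comparison, either algorithm solves the whole problem with $O(V+F)$ linear programmes.

These large gaps concern cuts. Both algorithms also solve a linear programme for each vertex of their final polyhedron, so their total numbers of linear programmes differ by a factor of at most about three. One may hope that a better method would turn a large saving in cuts into a comparable saving in time, at least when only the smaller description of $\mathcal P$ is wanted. Our third result excludes this under SETH. For $p\ge4$, no algorithm lists the vertices in time $V^{\lfloor p/2\rfloor-\delta}$, or the facets in time $F^{\lfloor p/2\rfloor-\delta}$, times a polynomial in the input length.

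The two algorithms have been simplified by Hamel et al. (2014) and compared by Csirmaz (2021) and Bökler et al. (2021). Bökler and Mutzel (2015) proved that the dual variant is output-polynomial for fixed $p$, using $O(V^{\lfloor p/2\rfloor})$ linear programmes. Our third result matches this exponent. Bökler et al. (2017) obtained polynomial delay for $p=2$. Counting vertices is #P-hard when the dimension is part of the input (Linial, 1986). The closest result in fixed dimension that we know is due to Disser and Skutella (2018): it is NP-hard to determine the number of vertices of a planar projection of a polytope. It concerns an exact count, in a dimension where $V$ determines $F$.

Several of our tools are borrowed. The networks in Section 4 go back to Zadeh (1973). Ruhe (1988) used such networks for two objectives, and Disser and Skutella (2018) encoded subset sums in their costs. Lemma 5.1 is an instance of the reflection technique of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011), which Bogomolov et al. (2015) applied to the parabola. The main new ingredient is Theorem 5.3. It gives a small linear system for a polyhedron in which a prescribed shape replaces one vertex for each satisfying assignment of a formula.

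Section 2 fixes notation, and Section 3 relates $V$ and $F$ to the two algorithms and to each other. Section 4 treats network flows. Section 5 contains the main construction, from which Section 6 derives the lower bounds.

## 2 Preliminaries

The number $p$ of objectives is fixed, and $k:=\lfloor p/2\rfloor$. We write $e^i$ for the unit vectors and $e$ for the vector of ones. We consider problems

$$\text{(P)}\qquad \min\{Px : x\in\mathcal X\},\qquad \mathcal X:=\{x: Ax\ge b\},$$

with rational data of binary encoding length $L$. As in Ehrgott et al. (2007), we assume that $\mathcal P:=P(\mathcal X)+\mathbb R^p_{\ge}$ is nonempty and bounded from below. Its ideal point is denoted by $y^I$. The numbers of vertices and facets of a polyhedron $\mathcal A$ are $V(\mathcal A)$ and $F(\mathcal A)$. We omit the argument when it is $\mathcal P$.

An *upper set* is a nonempty polyhedron $\mathcal A\subseteq\mathbb R^p$ that is bounded from below and satisfies $\mathcal A+\mathbb R^p_\ge=\mathcal A$. A *formulation* of a polyhedron $\mathcal A$ is a rational linear system, in variables $y$ and auxiliary variables, whose projection to $y$ is $\mathcal A$. Minimizing $y$ subject to a formulation of an upper set $\mathcal A$ is a problem (P) with $\mathcal P=\mathcal A$. It therefore suffices to construct formulations.

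**Lemma 2.1 (Balas (1998))** *From formulations of finitely many nonempty polyhedra, a formulation of the closed convex hull of their union can be computed in polynomial time.*

We call a set of the form

$$S=S(\sigma;a_1,\dots,a_r):=\Big\{\sigma+\sum_{i=1}^r a_ix_i : x\in\{0,1\}^r\Big\}$$

*superincreasing* if $a_i>a_1+\dots+a_{i-1}$ for $i=1,\dots,r$. It has $2^r$ elements and is always specified by the rational numbers $\sigma,a_1,\dots,a_r$. With $S^i:=S(\sigma;a_1,\dots,a_i)$ and $\alpha_i:=\sigma+\frac12(a_1+\dots+a_i)$ we have

$$S^i=S^{i-1}\cup(2\alpha_i-S^{i-1})\qquad\text{and}\qquad \max S^{i-1}<\alpha_i. \tag{1}$$

A decision problem belongs to PP if and only if it asks whether a difference of two #P functions is positive (Fenner et al., 1994). The class contains NP and is closed under complements. The following problem is PP-complete.

*Threshold subset sum.* Given nonnegative integers $g_1,\dots,g_n,\beta,\theta$, does $g^Tx=\beta$ have at most $\theta$ solutions $x\in\{0,1\}^n$?

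Indeed, the threshold version of satisfiability is PP-complete (Simon, 1977), and satisfiability reduces to subset sum with the number of solutions preserved (see the reduction in Cormen et al., 2001, Section 34.5.5).

From SETH (Impagliazzo and Paturi, 2001) we use only the following consequence. There is no $\delta>0$ for which satisfiability of formulas $\phi$ in conjunctive normal form (CNF) with $n$ variables can be decided in time $2^{(1-\delta)n}|\phi|^{O(1)}$.

## 3 Cuts and Geometric Duality

Let $\Lambda:=\{\lambda\ge0: e^T\lambda=1\}$ and $\omega(\lambda):=\min\{\lambda^Ty:y\in\mathcal P\}$. The dual outcome set $\mathcal D$ is the hypograph of $\omega$ over $\Lambda$. The maximal regions on which $\omega$ is affine are the cells of the weight set decomposition. By geometric duality, this decomposition has $V$ cells and $F$ vertices (Ehrgott et al., 2007, Corollaries 3.3 and 3.4 and Proposition 6.1).

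We call a run of either algorithm *nondegenerate* if every inequality it generates defines a facet of $\mathcal P$ or $\mathcal D$, respectively. This can be enforced by choosing optimal solutions with a lexicographically extreme outcome, as Bökler and Mutzel (2015) do for the dual variant. The following count is well known.

**Proposition 3.1** *The primal algorithm makes at least $F-p$ cuts and the dual variant at least $V-1$. Equality holds for nondegenerate runs.*

*Proof.* No inequality is generated twice, and at termination every facet has been generated. The primal algorithm starts with the $p$ facets $y_i\ge y^I_i$. The dual variant starts with the vertical facets of $\mathcal D$ and one further inequality, and $\mathcal D$ has $V$ nonvertical facets. $\square$

In the versions of Ehrgott et al. (2007), a cut costs three linear programmes, a lexicographic one being counted once. Each vertex of the final polyhedron costs one more, provided that membership tests are not repeated. Nondegenerate runs therefore solve $3F+V+O(p)$ and $3V+F+O(p)$ linear programmes, respectively. So $V-F$ governs this comparison as well.

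**Proposition 3.2** *We have $F=O(V^k)$ and $V=O(F^k)$. For $p=3$ we have $F\le2V+1$ and $V\le2F-5$.*

*Proof.* After the facet at infinity is added, $\mathcal P$ is projectively equivalent to a $p$-polytope with $V+p$ vertices and $F+1$ facets. Apply the upper bound theorem (McMullen, 1970) to this polytope and to its polar. $\square$

We also need to exchange vertices and facets within the class of problems (P). For this we use the blocker (Fulkerson, 1971) of a translate of $\mathcal P$,

$$\mathcal P^\flat:=\{w\in\mathbb R^p_\ge : w^T(y-y^I+2e)\ge1\text{ for all }y\in\mathcal P\}.$$

An upper set $\mathcal G$ is called a *truncated orthant* if

$$\{z\in\mathbb R^p_\ge: e^Tz\ge\tfrac12\}\subseteq\mathcal G\subseteq\mathbb R^p_\ge .$$

**Lemma 3.3** *Let $p\ge 2$. Then $\mathcal P^\flat$ is a truncated orthant, a formulation of it can be computed in polynomial time, and*

$$V(\mathcal P^\flat)=F(\mathcal P),\qquad F(\mathcal P^\flat)=V(\mathcal P)+p.$$

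*Proof.* The first statement follows from $y-y^I+2e\ge 2e$ for $y\in\mathcal P$. By linear programming duality, a formulation is

$$w\ge0,\quad u\ge0,\quad A^Tu=P^Tw,\quad b^Tu+w^T(2e-y^I)\ge1 .$$

For the counts we may assume $y^I=2e$. Then $\mathcal P^\flat$ is described by $w\ge0$ and by $w^Ty\ge1$ for the vertices $y$ of $\mathcal P$. The $p$ sign constraints define facets of every truncated orthant. For a vertex $y$, choose $w>0$ for which $y$ is the unique minimizer over $\mathcal P$, scaled so that $w^Ty=1$. No other inequality is active at $w$, so $y$ defines a facet too.

A point $w\in\mathcal P^\flat$ is a vertex if and only if the normals of its active inequalities span $\mathbb R^p$. Since $w\neq0$, this requires $\mathcal F:=\{y\in\mathcal P:w^Ty=1\}$ to be a nonempty face. The active normals are then the vertices and extreme directions of $\mathcal F$. Their span has dimension $\dim\mathcal F+1$, because the affine hull of $\mathcal F$ misses the origin. Thus $w$ is a vertex if and only if $\mathcal F$ is a facet. Finally, each facet of $\mathcal P$ has exactly one defining inequality of the form $w^Ty\ge1$, and it has $w\ge0$. $\square$

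## 4 Network Flow Problems

By a network flow problem we mean a problem (P) whose feasible set consists of the circulations in a digraph with arc capacities. We construct such problems whose weight set decomposition is an arrangement of exponentially many lines.

**Lemma 4.1** *Let $S=S(\sigma;a_1,\dots,a_r)$ be superincreasing and $d\in\mathbb Q^3$. One can construct in polynomial time a network flow problem with three objectives for which*

$$\omega(\lambda)=\sum_{c\in S}\min\{0,\;c\lambda_3-d^T\lambda\}. \tag{2}$$

*Proof.* Let $\mathcal N_0$ be a single arc $(s^0,t^0)$ with capacity $1$ and cost $\sigma$. To obtain $\mathcal N_i$ from $\mathcal N_{i-1}$, add nodes $s^i,t^i$ and four arcs of capacity $2^{i-1}$. The arcs $(s^i,s^{i-1})$ and $(t^{i-1},t^i)$ have cost $0$, and the arcs $(s^i,t^{i-1})$ and $(s^{i-1},t^i)$ have cost $\alpha_i$.

Let $\kappa_i(z)$ be the least cost of a flow of value $z$ from $s^i$ to $t^i$. We claim that $\kappa_i$ has domain $[0,2^i]$, vanishes at $0$, and has as its slopes on consecutive unit intervals the elements of $S^i$ in increasing order.

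This is clear for $i=0$. A flow of value $z'$ in $\mathcal N_{i-1}$ extends to a flow of value $z$ in $\mathcal N_i$ if and only if $z'\le z\le 2^i-z'$. The two new arcs of cost $\alpha_i$ then carry $z-z'$ units in total. Hence

$$\kappa_i(z)=\min\big\{\kappa_{i-1}(z')+\alpha_i(z-z') : 0\le z'\le\min\{z,2^i-z\}\big\}.$$

By (1), the minimum is attained at the largest $z'$. The slopes of $\kappa_i$ are therefore the elements of $S^{i-1}$ followed by those of $2\alpha_i-S^{i-1}$. This proves the claim.

Now multiply the arc costs of $\mathcal N_r$ by $e^3$, and add an arc $(t^r,s^r)$ with capacity $2^r$ and cost vector $-d$. Then $\omega(\lambda)=\min_z(\lambda_3\kappa_r(z)-z\,d^T\lambda)$, which is (2). $\square$

Under disjoint union of networks, the functions $\omega$ add. Each term of (2) is concave, so kinks cannot cancel. The weight set decomposition of a union is thus the subdivision of $\Lambda$ by all the lines $d^T\lambda=c\lambda_3$ that occur.

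**Example 4.2** The set $\{1,\dots,T\}$ is a disjoint union of $O(\log T)$ intervals of integers whose sizes are powers of two, and each such interval is superincreasing. With $d=e^1+e^2$ we obtain $T$ parallel segments in $\Lambda$. We denote the extended outcome set by $\mathcal E_T$. It has $T+1$ vertices and $2T+3$ facets. By Lemma 3.3,

$$V(\mathcal E_T^\flat)=2T+3,\quad F(\mathcal E_T^\flat)=T+4,\qquad V(\mathcal E_T^{\flat\flat})=T+4,\quad F(\mathcal E_T^{\flat\flat})=2T+6 .$$

**Proposition 4.3** *Let $T\ge0$ be an integer, and let $S_1,S_2$ be superincreasing sets all of whose elements exceed $T$. One can construct in polynomial time a network flow problem with three objectives and*

$$V-F=|S_1\cap S_2|-T-2 .$$

*Proof.* Take the union of the networks of Example 4.2 and those of Lemma 4.1 for the pairs $(S,d)=(S_1,e^1)$, $(S_2,e^2)$ and $(\{0\},e^1-e^2)$. Put $n_i:=|S_i|$ and $s:=|S_1\cap S_2|$.

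In the coordinates $(\lambda_1/\lambda_3,\lambda_2/\lambda_3)$, the part of $\Lambda$ with $\lambda_3>0$ is a quadrant. It is subdivided by $n_1$ vertical lines, $n_2$ horizontal lines, the diagonal, and $T$ segments joining the two axes. These segments lie in the lower left cell of the grid.

The grid has $(n_1+1)(n_2+1)$ cells. It cuts the diagonal into $n_1+n_2-s+1$ pieces, each of which splits a cell. Each segment splits two further cells. So

$$V=(n_1+1)(n_2+1)+(n_1+n_2-s+1)+2T .$$

Together with the axes, the grid has $(n_1+1)(n_2+1)$ vertices. The diagonal adds $n_1+n_2-2s$ vertices, and each segment adds three. The side $\lambda_3=0$ contains the three vertices $e^1$, $e^2$ and $\frac12(e^1+e^2)$. So

$$F=(n_1+1)(n_2+1)+(n_1+n_2-2s)+3T+3 .$$

Subtracting gives the result. $\square$

**Theorem 4.4** *For every fixed $p\ge3$ it is PP-complete to decide whether a problem (P) satisfies $V<F$. This remains true for network flow problems.*

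*Proof.* The vertices of $\mathcal P$ have encoding length polynomial in $L$. A point $y\in\mathcal P$ is a vertex if and only if $y\pm d\in\mathcal P$ implies $d=0$, which can be checked by linear programming. Writing fractions in lowest terms, we see that $V$ is a #P function. By Lemma 3.3, so is $F$. Hence the problem is in PP.

For hardness, consider an instance of threshold subset sum with $s$ solutions. We may assume $\theta\ge p-2$, since we can append $p$ items with $g_i=0$ and replace $\theta$ by $2^p(\theta+1)-1$. Put $T:=\theta-p+2$ and $R:=1+T+\beta+\sum_i g_i$. The sets

$$\begin{aligned}S_1&:=S(R;\;R+g_1,\;2R+g_2,\;\dots,\;2^{n-1}R+g_n),\\ S_2&:=S(R+\beta;\;R,\;2R,\;\dots,\;2^{n-1}R)\end{aligned}$$

are superincreasing, and their elements exceed $T$. Division by $R$ with remainder shows that the element of $S_1$ indexed by $x$ equals the element of $S_2$ indexed by $x'$ if and only if $x=x'$ and $g^Tx=\beta$. Thus $|S_1\cap S_2|=s$.

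Apply Proposition 4.3 and add $p-3$ zero objectives. This replaces $\mathcal P$ by $\mathcal P\times\mathbb R^{p-3}_\ge$, which adds $p-3$ facets and no vertices. Then $V-F=s-\theta-1$, so $V<F$ if and only if $s\le\theta$. $\square$

The same proof with $T:=\theta$ gives $(V-1)-(F-p)=s-\theta$. Comparing the exact numbers of cuts in nondegenerate runs is therefore PP-complete as well.

## 5 Truncation at Satisfying Assignments

The reduction in Section 4 changes $V$ and $F$ by only one or two for each solution. We now construct problems in which a single solution changes them by any amount that a formulation can express. These problems need not be network flow problems.

For $c\in\mathbb R$ and $(\xi,\eta)\in\mathbb R^2$ define

$$\mu_c(\xi,\eta):=\eta-2c\xi+c^2 .$$

The line $\mu_c=0$ is the tangent to the parabola $\eta=\xi^2$ at $\xi=c$.

**Lemma 5.1** *Let $S=S(\sigma;a_1,\dots,a_r)$ be superincreasing. Then $\min_{c\in S}\mu_c(\xi,\eta)\ge z$ if and only if there are $\xi_0,\dots,\xi_r$ with $\xi_r=\xi$ and*

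$$\begin{gathered}\xi_{i-1}\le\xi_i,\qquad \xi_{i-1}\le2\alpha_i-\xi_i\qquad(i=1,\dots,r),\\ \eta-z\ge2\sigma\xi_0-\sigma^2+\sum_{i=1}^r2\alpha_i(\xi_i-\xi_{i-1}).\end{gathered}$$

*Proof.* Let $h_i(\xi):=\max_{c\in S^i}(2c\xi-c^2)=\xi^2-\operatorname{dist}(\xi,S^i)^2$. The condition to be expressed is $\eta-z\ge h_r(\xi)$.

For $\xi'=\min\{\xi,2\alpha_i-\xi\}$, (1) gives $\operatorname{dist}(\xi,S^i)=\operatorname{dist}(\xi',S^{i-1})$. Moreover, $\xi^2-\xi'^2=2\alpha_i(\xi-\xi')$. Hence

$$h_i(\xi)=h_{i-1}(\xi')+2\alpha_i(\xi-\xi').$$

The right-hand side is a decreasing function of $\xi'$, because all slopes of $h_{i-1}$ are less than $2\alpha_i$. So $h_i(\xi)$ is its minimum over all $\xi'\le\min\{\xi,2\alpha_i-\xi\}$. The lemma follows by induction. $\square$

For an integer $b$ let

$$\nu_b:=\mu_{2b}+\mu_{2b+1}=2\mu_{2b+1/2}+\tfrac12. \tag{3}$$

**Lemma 5.2** *At a point where $\mu_{2b}\ge0$, $\mu_{2b+1}\ge0$ and $\nu_b<1$, we have $\mu_c>1$ for every integer $c\notin\{2b,2b+1\}$.*

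*Proof.* With $d:=c-2b$ we have the identity

$$\mu_c=(1-d)\mu_{2b}+d\mu_{2b+1}+d(d-1).$$

For $d\ge2$ this is at least $(d-1)(d-\mu_{2b})>1$. For $d\le-1$ it is at least $(-d)(1-d-\mu_{2b+1})>1$. $\square$

From now on let $p\ge3$ and $\rho:=p-2k\in\{0,1\}$. Let $N=2^\ell$ with $\ell\ge1$. The unbounded polygon

$$\Pi:=\{(\xi,\eta):\mu_c(\xi,\eta)\ge0\text{ for }c=0,\dots,2N-1\}$$

has $2N$ edges and $2N-1$ vertices. Hence $\mathcal B:=\Pi^k\times\mathbb R_\ge^\rho$ has $(2N-1)^k$ vertices and $2kN+\rho$ facets. We write points of $\mathbb R^p$ as $w=(w^1,\dots,w^k,\zeta)$ with $w^j\in\mathbb R^2$. Here and below, $\zeta$ is omitted if $p$ is even.

Consider $k\ell$ Boolean variables, divided into $k$ blocks of size $\ell$. Reading each block as a binary number, we identify assignments with vectors $a\in\{0,\dots,N-1\}^k$. Each assignment defines an affine bijection of $\mathbb R^p$,

$$Z_a(w):=\big(\mu_{2a_1}(w^1),\,\mu_{2a_1+1}(w^1),\,\dots,\,\mu_{2a_k}(w^k),\,\mu_{2a_k+1}(w^k),\,\zeta\big).$$

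It maps one vertex of $\mathcal B$ to the origin, and the cone of $\mathcal B$ at this vertex to $\mathbb R^p_\ge$. For a CNF formula $\phi$ and a truncated orthant $\mathcal G$, define the polyhedron

$$\mathcal W(\phi,\mathcal G):=\{w\in\mathcal B: Z_a(w)\in\mathcal G\text{ for every assignment }a\text{ satisfying }\phi\}.$$

**Theorem 5.3** *Let $\phi_1,\dots,\phi_r$, $r\ge0$, be CNF formulas in the same $k\ell$ variables, no two of which have a common satisfying assignment. Let $s_i$ be the number of satisfying assignments of $\phi_i$, and let $\mathcal G_1,\dots,\mathcal G_r\subseteq\mathbb R^p$ be truncated orthants given by formulations. In time polynomial in $\ell$ and the length of these data, one can construct a problem (P) with $p$ objectives and*

$$\begin{aligned}V&=(2N-1)^k+\sum_{i=1}^r s_i\,\big(V(\mathcal G_i)-1\big),\\ F&=2kN+\rho+\sum_{i=1}^r s_i\,\big(F(\mathcal G_i)-p\big).\end{aligned}$$

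*Proof.* Let $\mathcal W:=\mathcal B\cap\bigcap_i\mathcal W(\phi_i,\mathcal G_i)$. We count its vertices and facets, give a formulation of it, and map it to an upper set.

*(i) Vertices and facets.* Let $\Delta:=\{z\ge0:e^Tz\le\frac12\}$. A truncated orthant agrees with $\mathbb R^p_\ge$ outside $\Delta$. So all its vertices lie in $\Delta$, and so do all its facets other than the $p$ coordinate facets.

Put $\mathcal C_a:=Z_a^{-1}(\Delta)$. Since $Z_a\ge0$ on $\mathcal B$, a condition $Z_a(w)\in\mathcal G_i$ removes from $\mathcal B$ only points of $\mathcal C_a$. Let $\mathcal C$ be the union of the sets $\mathcal C_a$ over all assignments that satisfy one of the formulas. Then $\mathcal W$ agrees with $\mathcal B$ outside the compact set $\mathcal C$.

Let $\mathcal O_a$ be the open set on which $\mu_c(w^j)>1$ for all $j$ and all $c\in\{0,\dots,2N-1\}\setminus\{2a_j,2a_j+1\}$. By Lemma 5.2, $\mathcal C_a\subseteq\mathcal O_a$. For $a'\ne a$, some component of $Z_{a'}$ exceeds $1$ on $\mathcal O_a$, so $\mathcal O_a$ misses $\mathcal C_{a'}$. In particular, the sets $\mathcal C_a$ are disjoint. Within $\mathcal O_a$, the set $\mathcal B$ is described by $Z_a\ge0$. Consequently,

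$$\mathcal W\cap\mathcal O_a=Z_a^{-1}(\mathcal G_i)\cap\mathcal O_a\qquad\text{if }a\text{ satisfies }\phi_i. \tag{4}$$

Being a vertex is a local property. Each such $a$ therefore replaces the only vertex of $\mathcal B$ in $\mathcal C_a$ by $V(\mathcal G_i)$ vertices, and no other vertices change.

Since $p\ge3$, the product $\mathcal B$ has at least two unbounded factors, so all its facets are unbounded. Each of them therefore contains a facet of $\mathcal W$. Any other facet of $\mathcal W$ has its relative interior in the interior of $\mathcal B$, and hence in $\mathcal C$. Being connected, it lies in a single $\mathcal C_a$. By (4), the facets of this kind in $\mathcal C_a$ correspond to the $F(\mathcal G_i)-p$ noncoordinate facets of $\mathcal G_i$. This proves both counts.

*(ii) A formulation.* Let $E$ and $O$ be the sets of even and odd numbers in $\{0,\dots,2N-1\}$, and put

$$m(w):=\Big(\min_{c\in E}\mu_c(w^1),\,\min_{c\in O}\mu_c(w^1),\,\dots,\,\min_{c\in E}\mu_c(w^k),\,\min_{c\in O}\mu_c(w^k),\,\zeta\Big).$$

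Both $E$ and $O$ are superincreasing. Lemma 5.1 thus gives a formulation of the relation $m(w)\ge z$, and in particular of $\mathcal B=\{w:m(w)\ge0\}$. It remains to treat a single set $\mathcal W(\phi,\mathcal G)$.

For each block, add to $\phi$ a clause $x\vee\neg x$, where $x$ is a variable of that block. This does not change the satisfying assignments. We say that a pair $(j,b)$, with $0\le b<N$, *satisfies* a clause if giving block $j$ the value $b$ makes one of its literals true. Define

$$\begin{aligned}\mathcal B_0&:=\{w\in\mathcal B: m(w)\in\mathcal G\},\\ \mathcal B_C&:=\{w\in\mathcal B:\nu_b(w^j)\ge1\text{ for all }(j,b)\text{ satisfying }C\}\end{aligned}$$

for the clauses $C$ of $\phi$. We claim that

$$\mathcal W(\phi,\mathcal G)=\mathcal B_0\cup\bigcup_C\mathcal B_C. \tag{5}$$

Let $a$ satisfy $\phi$. If $w\in\mathcal B_0$, then $Z_a(w)\ge m(w)$ gives $Z_a(w)\in\mathcal G$. If $w\in\mathcal B_C$, choose $j$ such that $(j,a_j)$ satisfies $C$. Then $e^TZ_a(w)\ge\nu_{a_j}(w^j)\ge1$, and again $Z_a(w)\in\mathcal G$. So the right-hand side of (5) is contained in the left-hand side.

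Conversely, let $w\in\mathcal W(\phi,\mathcal G)$ lie in none of the sets $\mathcal B_C$. The added clauses show that for each $j$ there is some $a_j$ with $\nu_{a_j}(w^j)<1$. By Lemma 5.2, $a_j$ is unique and $m(w)=Z_a(w)$. For every clause $C$, the fact that $w\notin\mathcal B_C$ now means that some $(j,a_j)$ satisfies $C$. Thus $a$ satisfies $\phi$. It follows that $m(w)=Z_a(w)\in\mathcal G$, so $w\in\mathcal B_0$. This proves (5).

As $\mathcal G$ is an upper set contained in $\mathbb R^p_\ge$, the set $\mathcal B_0$ has the formulation $m(w)\ge z$, $z\in\mathcal G$. By (3), a literal of $C$ in block $j$ imposes on $\mathcal B_C$ the condition

$$\min_{c\in S}\mu_c(w^j)\ge\tfrac14,\qquad S:=\{2b+\tfrac12 : b\text{ makes the literal true}\}.$$

Here one binary digit of $b$ is fixed and the others are free. So $S$ is superincreasing, and Lemma 5.1 applies.

Each set on the right of (5) is nonempty, since it contains points with large coordinates $\eta$. By (5), their union is already closed and convex. Lemma 2.1 therefore yields a formulation of $\mathcal W(\phi,\mathcal G)$.

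*(iii) The upper set.* The linear part of each $Z_a$ maps the recession cone of $\mathcal B$ into $\mathbb R^p_\ge$. Hence $\mathcal W$ and $\mathcal B$ have the same recession cone. The affine bijection

$$w\mapsto\big(\mu_0(w^1),\,\mu_{2N-1}(w^1),\,\dots,\,\mu_0(w^k),\,\mu_{2N-1}(w^k),\,\zeta\big)$$

maps $\mathcal B$ into $\mathbb R^p_\ge$, and its linear part maps this recession cone onto $\mathbb R^p_\ge$. The image of $\mathcal W$ is the required upper set. $\square$

**Example 5.4** The set $\mathcal G=\{z\ge0:e^Tz\ge\frac12\}$ has $p$ vertices and $p+1$ facets. For one formula with $s$ satisfying assignments we obtain

$$V=(2N-1)^k+(p-1)s,\qquad F=2kN+\rho+s .$$

Each satisfying assignment causes exactly one additional cut in a nondegenerate run of the primal algorithm.

## 6 Lower Bounds

Let $0<\varepsilon<1$. We call a problem (P) *$\varepsilon$-primal* if

$$V\ge(2-\varepsilon)F\quad\text{for }p=3,\qquad\qquad V\ge F^{k-\varepsilon}\quad\text{for }p\ge4 .$$

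We call it *$\varepsilon$-dual* if the same inequality holds with $V$ and $F$ exchanged. No problem is both. The names indicate which algorithm is favoured by Proposition 3.1. By Proposition 3.2, a factor above $2$ or an exponent above $k$ can occur only when $V$ and $F$ are bounded by a constant.

**Proposition 6.1** *Fix $p\ge3$ and $0<\varepsilon<1$. From a CNF formula $\phi$ with $n$ variables one can construct in polynomial time a problem (P) with $p$ objectives and the following properties.*

(i) *If $\phi$ is unsatisfiable, the problem is $\varepsilon$-primal and $V+F=O(2^n)$.*

(ii) *If $\phi$ is satisfiable, the problem is $\varepsilon$-dual.*

*Proof.* Let first $p\ge4$. After adding a bounded number of unused variables, we may assume that $n=k\ell$ and that $N=2^\ell$ satisfies $N^\varepsilon\ge p^k$. In particular, $N\ge p+1$. Let $s\le N^k$ be the number of satisfying assignments. Fix an integer $q\ge k(k+1)/\varepsilon$ and put $M:=(2N)^q$.

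Theorem 5.3, with $r=0$ and with $M$ in place of $N$, gives an upper set $\mathcal Q$ with $(2M-1)^k$ vertices and $2kM+\rho$ facets. Apply the theorem again, now to $\phi$ and $\mathcal Q^\flat$. By Lemma 3.3,

$$V=(2N-1)^k+s(2kM+\rho-1),\qquad F=2kN+\rho+s(2M-1)^k .$$

If $s=0$, then $F\le pN$ and $V\ge N^k\ge(pN)^{k-\varepsilon}$. Also $V+F=O(N^k)=O(2^n)$. If $s\ge1$, then

$$F\ge M^k\qquad\text{and}\qquad V\le(p+1)sM\le N^{k+1}M\le M^{1+(k+1)/q}. \tag{6}$$

Hence $F\ge V^{kq/(q+k+1)}\ge V^{k-\varepsilon}$.

Now let $p=3$, and let $s$ again count the satisfying assignments of $\phi$. Add a variable $x_{n+1}$, so that $N=2^{n+1}$. Let $\phi_1$ require all $n+1$ variables to be false, and let $\phi_2:=\phi\wedge x_{n+1}$. For a positive integer $q$, take $\mathcal G_1:=\mathcal E_{qN}^\flat$ and $\mathcal G_2:=\mathcal E_{q^2N}^{\flat\flat}$ from Example 4.2. Theorem 5.3 gives

$$V=(2q+2)N+1+s(q^2N+3),\qquad F=(q+2)N+2+s(2q^2N+3).$$

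Therefore

$$\frac VF\ge\frac{2q}{q+3}\quad\text{if }s=0,\qquad\qquad\frac FV\ge\frac{2q^2}{q^2+2q+4}\quad\text{if }s\ge1 .$$

Fix $q$ so large that both bounds exceed $2-\varepsilon$. For $s=0$ we then also have $V+F=O(2^n)$. $\square$

**Theorem 6.2** *Fix $p\ge3$ and $0<\varepsilon<1$. Consider the task of deciding whether a problem (P) is $\varepsilon$-primal or $\varepsilon$-dual, given that it is one of the two.*

(i) *The task is NP-hard.*

(ii) *Under SETH, no algorithm performs it in time $(V+F)^{1-\delta}L^{O(1)}$ for any $0<\delta\le1$.*

*Proof.* Statement (i) is immediate from Proposition 6.1. For (ii) we use the timing argument of Lawler et al. (1980). Run the supposed algorithm on the problem of Proposition 6.1. If $\phi$ is unsatisfiable, it answers "$\varepsilon$-primal" within a fixed bound of the form $2^{(1-\delta)n}|\phi|^{O(1)}$. Stop it when this bound is reached. Then $\phi$ is unsatisfiable if and only if that answer has been given. This contradicts SETH. $\square$

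**Remark 6.3** For $p\ge4$, the loss of $\varepsilon$ in the exponent disappears under randomized reductions. By Valiant and Vazirani (1986), it is hard to distinguish $s=0$ from $s=1$ unless NP = RP. In the first case our construction has $V\ge(F/p)^k$. In the second case (6) gives $F\ge(V/(p+1))^k$. Both match Proposition 3.2 up to a constant factor.

Finally, suppose that only the vertices, or only the facets, are required. By Section 3, nondegenerate runs find them with $O(V^k)$ and $O(F^k)$ linear programmes, respectively. The next theorem applies to all algorithms, whether they work in objective space or not.

**Theorem 6.4** *Fix $p\ge4$ and $0<\delta\le1$. Under SETH, no algorithm computes $V$ for all problems (P) in time $V^{k-\delta}L^{O(1)}$, and none computes $F$ in time $F^{k-\delta}L^{O(1)}$. The same holds for listing the vertices and the facets, respectively. In particular, neither can be listed with polynomial delay.*

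*Proof.* Let $\phi$ be a CNF formula, padded to $n=k\ell$ variables, and take the problem of Example 5.4. Then $\phi$ is unsatisfiable if and only if $F=F_0:=2kN+\rho$. In that case an algorithm of the stated kind returns $F_0$ within time

$$F_0^{\,k-\delta}L^{O(1)}=2^{(1-\delta/k)n}|\phi|^{O(1)} .$$

Stopping it at this bound decides satisfiability, contrary to SETH. For vertices, apply the same argument to $\mathcal P^\flat$, which has $F(\mathcal P)$ vertices by Lemma 3.3.

An algorithm that lists vertices or facets also counts them. With polynomial delay it takes time $V\cdot L^{O(1)}$ or $F\cdot L^{O(1)}$. This is excluded by the case $\delta=1$, because $k\ge2$. $\square$

We have proved Theorems 6.2 and 6.4 for general problems (P) only. For network flow problems, Theorem 4.4 shows that the exact comparison is hard, but it does not give a gap.
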